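\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ga}{\alpha}

\begin{document}

\title[Quantization on a hexagonal curve]{Quantization by $6k$ points for the uniform distribution on a regular hexagonal curve: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60Exx, 94A34}
\keywords{Uniform distribution, optimal quantizers, quantization error, regular polygon}

\begin{abstract}
In this paper, we give a short and self-contained proof of the formula of Pena, Rodrigo, Roychowdhury, Sifuentes, and Suazo for the optimal set of $n$-means and the $n$th quantization error of the uniform distribution on the boundary of a regular hexagon, where $n=6k$. One estimate gives both optimality and uniqueness for all positive integers $k$. No symmetry of an optimal set is assumed, and no stationarity equations are solved. We then show that the same proof applies to $mk$-means for the boundary of a regular polygon with $m\geq 5$ sides.
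\end{abstract}

\maketitle

\section{Introduction}

The quantization problem asks for $n$ points that represent a given probability distribution with the least mean squared error. Its general theory is developed in \cite{GL}, and its role in signal compression is described in \cite{GG, GN}. For distributions on curves, Rosenblatt and Roychowdhury considered a segment, a circle, and the boundary of an equilateral triangle (see \cite{RR}). Pena, Rodrigo, Roychowdhury, Sifuentes, and Suazo continued this study in \cite{PRRSS}. Their main theorem, \cite[Theorem~3.8]{PRRSS}, gives in closed form the optimal set of $6k$-means and its error for the uniform distribution on the boundary of a regular hexagon. Hansen, Marquez, Roychowdhury, and Torres later extended the calculation to regular polygons (see \cite[Proposition~2.3]{HMRT}).

These are the only two derivations of the formula that we know. Both start from the assertion that an optimal set has one point inside each angle and $k-1$ points on each side, and that the Voronoi regions at the vertices cut equal lengths from the sides. The error then depends on one parameter and is minimized by differentiation. In \cite{PRRSS}, the case $k=1$ is treated separately by comparing stationary configurations. The initial assertion is attributed to symmetry and is not proved in either paper (see the proof of \cite[Theorem~3.8]{PRRSS}, and \cite[Remark~2.2]{HMRT}). It does need a proof, since symmetry by itself shows only that a rotation of the hexagon carries an optimal set to a possibly different optimal set.

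In this paper, we avoid that assertion by estimating the error of an arbitrary set directly. Section~\ref{sec2} contains the definitions and an elementary inequality on the real line. Section~\ref{sec3} treats the hexagon. We intersect each Voronoi region with a disc of a fixed radius. In Lemma~\ref{lem:corner}, we show that bending around a vertex can reduce the least error for a given length only by the factor $\frac{13}{16}$. In Lemma~\ref{lem:six}, we show that at most six of the truncated regions are both long and bent. Adding the contributions of the regions gives Theorem~\ref{thm:main}, which is \cite[Theorem~3.8]{PRRSS}, including the uniqueness of the optimal set. The argument is the same for every $k\geq 1$. It does not use the existence of optimal sets, the centroid condition, or the known optimal sets for a segment. Section~\ref{sec4} carries the proof over to regular polygons with at least five sides. The separate results of \cite{PRRSS} for semicircular and elliptical curves are not considered here.

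Finally, let us record the origin of the ingredients. The configurations and the values of their errors are due to \cite{PRRSS, HMRT}. Measuring how far a cost falls below a threshold is the standard Lagrangian bound for location and clustering problems (see \cite{CFN, ABCKVW}). Gou and Long recently used such a bound to determine the optimal three-point quantizer of the standard Gaussian distribution (see \cite[Lemma~1]{GoL}). In their bound each point is estimated independently of the others. Here we keep the Voronoi regions, because their convexity limits the number of points that can profit from a vertex.

\section{Preliminaries}\label{sec2}

Let $P$ be a Borel probability measure with compact support in the Euclidean plane. For a nonempty finite set $\ga\subset\R^2$ and a positive integer $n$, write
\[
V(P;\ga):=\int\min_{a\in\ga}\|x-a\|^2\,dP(x),\qquad
V_n:=\inf\{V(P;\ga):1\leq \operatorname{card}(\ga)\leq n\}.
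\]
We call $V_n$ the $n$th \textit{quantization error}. An \textit{optimal set of $n$-means} is a set $\ga$ of at most $n$ points with $V(P;\ga)=V_n$. The length of a Borel subset $S$ of a line or a polygonal curve is denoted by $|S|$, and $ds$ denotes arc length. When describing cases of equality, we identify sets that differ by a set of length zero.

The following lemma is the one-dimensional case of the classical fact that balls minimize the second moment (compare \cite[Section~2]{GL}).

\begin{lemma}\label{lem:line}
Let $E\subset\R$ be a Borel set of finite length $\ell$, and let $p\in\R$. Then,
\[
\int_E(t-p)^2\,dt\geq\frac{\ell^3}{12},
\]
with equality if and only if $E$ is the interval $I:=[p-\frac\ell2,\,p+\frac\ell2]$.
\end{lemma}

\begin{proof}
The integral over $I$ equals $\ell^3/12$. The sets $E\setminus I$ and $I\setminus E$ have the same length, and the integrand is greater than $\ell^2/4$ on the first and at most $\ell^2/4$ on the second.
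\end{proof}

\section{Quantization on the boundary of a regular hexagon}\label{sec3}

Let $L$ be the boundary of a regular hexagon with side length one, center $C$, and consecutive vertices $A_0,\dots,A_5$, and put $A_6:=A_0$. Let $P$ be the uniform distribution on $L$, so that $dP=\frac16\,ds$. Fix a positive integer $k$, and write
\begin{equation}\label{eq:rh}
r:=\frac{2}{\sqrt{13}\,(k-1)+4},\qquad h:=\frac{\sqrt{13}}{4}\,r.
\end{equation}
These numbers satisfy
\begin{equation}\label{eq:side}
2r+2(k-1)h=1,\qquad \frac{h^2}{r^2}=\frac{13}{16},\qquad 0<h<r\leq\frac12.
\end{equation}
When working at a vertex $A$, we take $A$ as the origin and the interior bisector of its angle as the positive second axis. The two sides through $A$ then have the arc length parametrization
\begin{equation}\label{eq:param}
x(t)=\Big(\frac{\sqrt3}{2}\,t,\ \frac12\,|t|\Big),\qquad -1\leq t\leq1.
\end{equation}

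We first estimate the error on two adjacent sides.

\begin{lemma}\label{lem:corner}
Let $S$ be a Borel set of length $\ell>0$ in the union of the two sides through a vertex $A$, and let $a\in\R^2$. Then,
\[
\int_S\|x-a\|^2\,ds\geq\frac{13}{16}\cdot\frac{\ell^3}{12}.
\]
Equality holds if and only if $S$ is the arc of length $\ell$ with midpoint $A$, and $a$ lies on the interior bisector at distance $\ell/8$ from $A$.
\end{lemma}

\begin{proof}
Write $a=(\frac{\sqrt3}{2}p,\frac12q)$ and $E=\{t:x(t)\in S\}$. Let $u$ and $v$ be the lengths of the positive and the negative parts of $E$. Lemma~\ref{lem:line}, applied to $E$ and to each of its two parts, gives
\[
\int_S\|x-a\|^2\,ds=\frac34\int_E(t-p)^2\,dt+\frac14\int_E(|t|-q)^2\,dt
\geq\frac34\cdot\frac{\ell^3}{12}+\frac14\cdot\frac{u^3+v^3}{12}.
\]
Since $u^3+v^3=\frac14\ell^3+\frac34\ell(u-v)^2$, the inequality follows. Equality means that $u=v$, that $E$ is an interval with midpoint $p$, and that its two parts are intervals with midpoints $q$ and $-q$. This is the same as $E=[-\frac\ell2,\frac\ell2]$, $p=0$, and $q=\frac\ell4$.
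\end{proof}

Now let $\ga\subset\R^2$ be any nonempty finite set, listed in some order. Assign each point of the plane to its nearest element of $\ga$, choosing the earliest one in case of a tie. Define the \textit{cell} of $a\in\ga$ by
\[
S_a:=\{x\in L: x\text{ is assigned to }a,\text{ and }\|x-a\|\leq h\}.
\]
The cells are disjoint Borel sets of diameter at most $2h$. They need not be connected, and they need not cover $L$. We call $a$ a \textit{corner point} if $|S_a|\geq\frac43h$ and $S_a$ is not contained in a single side.

\begin{lemma}\label{lem:six}
The cell of a corner point lies in the union of two adjacent sides, and $\ga$ has at most six corner points.
\end{lemma}

\begin{proof}
Nonadjacent sides of $L$ are at distance at least $1>2h$ from each other. Hence, the cell of a corner point meets exactly two sides, and these share a vertex. It remains to show that two corner points $a\neq b$ cannot give the same vertex $A$.

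Suppose that they do, and let $E_a$ and $E_b$ be the parameter sets of their cells in \eqref{eq:param}. The perpendicular bisector of $a$ and $b$, together with the rule for ties, partitions the plane into two half-planes, one containing $S_a$ and the other containing $S_b$. Interchanging $a$ and $b$ if necessary, we may assume that $A$ belongs to the half-plane $H$ containing $S_a$. As $H$ is convex, $\{t:x(t)\in H\}$ is an interval containing $0$. This interval contains $E_a$ and is disjoint from $E_b$. But $E_b$ has both a negative and a positive element, because $S_b$ is not contained in one side. Thus, the disjoint sets $E_a$ and $E_b$ both lie in $[\inf E_b,\sup E_b]$. Since the first coordinates of any two points of $S_b$ differ by at most $2h$, we obtain
\begin{equation}\label{eq:count}
\frac83\,h\leq|E_a|+|E_b|\leq\sup E_b-\inf E_b\leq\frac{2h}{\sqrt3/2},
\end{equation}
which is impossible because $\frac{\sqrt3}{2}>\frac34$.
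\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $n=6k$, where $k$ is a positive integer, and let $r$ and $h$ be given by \eqref{eq:rh}. Then, $P$ has exactly one optimal set of $n$-means, namely
\begin{align*}
\ga_n:={}&\Big\{A_i+\frac r4(C-A_i):0\leq i\leq5\Big\}\\
&\cup\Big\{A_i+\big(r+(2j-1)h\big)(A_{i+1}-A_i):0\leq i\leq5,\ 1\leq j\leq k-1\Big\},
\end{align*}
and
\[
V_n=\frac{h^2}{3}=\frac{13}{12\big(\sqrt{13}\,(k-1)+4\big)^2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:side}, we can divide $L$ into six arcs of length $2r$ with midpoints at the vertices, and $k-1$ segments of length $2h$ on each side. The set $\ga_n$ consists of the points given by the equality case of Lemma~\ref{lem:corner} for the arcs, and of the midpoints of the segments. Over an arc, the squared distance to its point has integral $\frac{13}{16}\cdot\frac{(2r)^3}{12}=2r\cdot\frac{h^2}{3}$. Over a segment, the corresponding integral is $2h\cdot\frac{h^2}{3}$. Hence, $V(P;\ga_n)\leq h^2/3$.

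Let $\ga$ be any set of $N$ points, where $1\leq N\leq n$. A point of $L$ that belongs to no cell is at distance greater than $h$ from $\ga$, and so
\begin{equation}\label{eq:dual}
6h^2-6V(P;\ga)\leq\sum_{a\in\ga}g(a),\quad\text{where } g(a):=\int_{S_a}\big(h^2-\|x-a\|^2\big)\,ds.
\end{equation}
Fix $a\in\ga$ and put $\ell=|S_a|$. For every $\rho>0$, we have
\begin{equation}\label{eq:cubic}
\ell-\frac{\ell^3}{12\rho^2}=\frac43\rho-\frac{(\ell-2\rho)^2(\ell+4\rho)}{12\rho^2}\leq\frac43\rho,
\end{equation}
with equality only if $\ell=2\rho$. There are three possibilities.

\smallskip
Case~1. $\ell<\frac43h$. Then, $g(a)\leq h^2\ell<\frac43h^3$.

\smallskip
Case~2. $\ell\geq\frac43h$, and $S_a$ lies in one side. Let $\delta$ be the distance from $a$ to the line of that side. By Lemma~\ref{lem:line}, and \eqref{eq:cubic} with $\rho=h$,
\[
g(a)\leq h^2\ell-\frac{\ell^3}{12}-\delta^2\ell\leq\frac43h^3.
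\]
The value $\frac43h^3$ is attained only if $S_a$ is a segment of length $2h$ with midpoint $a$.

\smallskip
Case~3. $a$ is a corner point. By Lemmas~\ref{lem:corner} and~\ref{lem:six}, and \eqref{eq:cubic} with $\rho=r$,
\[
g(a)\leq h^2\ell-\frac{h^2}{r^2}\cdot\frac{\ell^3}{12}\leq\frac43h^2r.
\]
The value $\frac43h^2r$ is attained only if $S_a$ is one of the six arcs above and $a$ is the corresponding point of $\ga_n$.

\smallskip
Let $N'$ be the number of corner points. Since $N'\leq6$ by Lemma~\ref{lem:six}, it follows from \eqref{eq:side} that
\begin{equation}\label{eq:sum}
\sum_{a\in\ga}g(a)\leq\frac43h^2\big(Nh+N'(r-h)\big)\leq\frac43h^2\big(6kh+6(r-h)\big)=4h^2.
\end{equation}
By \eqref{eq:dual}, we get $V(P;\ga)\geq h^2/3$. Thus, $\ga_n$ is optimal and $V_n=h^2/3$.

If $\ga$ is also optimal, then equality holds throughout \eqref{eq:sum}. Hence, $N=n$, $N'=6$, Case~1 does not occur, and every $g(a)$ attains its bound. The corner points are therefore the six points of $\ga_n$ on the bisectors, and their cells are the six arcs. The other $6(k-1)$ points are the midpoints of segments of length $2h$ which overlap neither one another nor the arcs. The part of each side left by the arcs has length $2(k-1)h$, so each side carries exactly $k-1$ of these segments, placed end to end. This shows that $\ga=\ga_n$, and proves the theorem.
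\end{proof}

\begin{remark}
The coordinates used in \cite{PRRSS} are obtained by taking $A_0=(0,0)$, $A_1=(1,0)$, and $C=(\frac12,\frac{\sqrt3}{2})$. The point of $\ga_n$ on the bisector at $A_0$ is then $(\frac r8,\frac{\sqrt3r}{8})$, and $h=\frac{1-2r}{2(k-1)}$ for $k\geq2$. Rationalizing the denominators gives the expressions in \cite[Theorem~3.8]{PRRSS}:
\[
r=\frac{2\big(\sqrt{13}(k-1)-4\big)}{13(k-1)^2-16},\qquad
V_n=\frac{13\big(13(k-1)^2-8\sqrt{13}(k-1)+16\big)}{12\big(16-13(k-1)^2\big)^2}.
\]
\end{remark}

\begin{remark}
If $6k\leq n<6(k+1)$, then $V_{6(k+1)}\leq V_n\leq V_{6k}$. Theorem~\ref{thm:main} therefore gives $n^2V_n\to3$ and $2\log n/(-\log V_n)\to1$ as $n\to\infty$. These two limits are, respectively, the quantization coefficient and the quantization dimension found in \cite[Proposition~3.11]{PRRSS}.
\end{remark}

\section{Quantization on the boundary of a regular polygon}\label{sec4}

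The proof uses very little about the hexagon. The following proposition recovers, after scaling, the formula of \cite[Proposition~2.3]{HMRT} for polygons with at least five sides, and includes the case $k=1$.

\begin{prop}\label{prop:polygon}
Let $m\geq5$ and $k\geq1$ be integers, and let $P$ be the uniform distribution on the boundary of a regular $m$-sided polygon with side length one. Write
\[
c=\cos\frac\pi m,\quad \sigma=\sin\frac\pi m,\quad \kappa=\sqrt{c^2+\frac{\sigma^2}{4}},\quad r=\frac{1}{2+2\kappa(k-1)},\quad h=\kappa r.
\]
Then, $V_{mk}=h^2/3$, and the optimal set of $mk$-means is unique. It consists of the point at distance $\sigma r/2$ from each vertex along the interior bisector, and of the points on each side at distances $r+(2j-1)h$, $1\leq j\leq k-1$, from an endpoint of that side.
\end{prop}

\begin{proof}
The relations \eqref{eq:side} hold with $\kappa^2<1$ in place of $\frac{13}{16}$, and \eqref{eq:param} becomes $x(t)=(ct,\sigma|t|)$. In the proof of Lemma~\ref{lem:corner}, write $a=(cp,\sigma q)$. The weights $\frac34$ and $\frac14$ become $c^2$ and $\sigma^2$. Thus, the lower bound is $\kappa^2\ell^3/12$, with equality exactly when $E=[-\frac\ell2,\frac\ell2]$ and $a=(0,\sigma\ell/4)$.

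Two nonadjacent sides are the legs of an isosceles trapezoid, possibly a rectangle, whose bases join vertices of the polygon and so have length at least one. The legs lie on opposite sides of the axis of the trapezoid, each at distance at least $\frac12$ from it. They are therefore at distance at least one from each other. The right side of \eqref{eq:count} becomes $2h/c$, and $c\geq\cos\frac\pi5>\frac34$. Hence, Lemma~\ref{lem:six} holds with $m$ in place of six.

The proof of Theorem~\ref{thm:main} now applies with $m$ arcs and $m(k-1)$ segments. The bounds in the three cases are unchanged, and \eqref{eq:dual} and \eqref{eq:sum} become
\[
mh^2-mV(P;\ga)\leq\frac43h^2\big(mkh+m(r-h)\big)=\frac23mh^2.
\]
Thus, $V(P;\ga)\geq h^2/3$ for every set $\ga$ of at most $mk$ points. As before, equality holds for the stated set and for no other.
\end{proof}

\begin{remark}
The counting argument in Lemma~\ref{lem:six} uses $\cos\frac\pi m>\frac34$. This fails for the triangle and the square, which is why they are excluded from Proposition~\ref{prop:polygon}.
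\end{remark}

\end{document}
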